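# On the Optimal Halpern-Iteration for Mappings with Bounded Range

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider Lipschitz mappings of a Hilbert space into a convex set of diameter $D$ that contains the starting point. In dimension larger than $N$, we determine the smallest worst-case residual that a method with fixed coefficients can reach after $N$ evaluations. For nonexpansive mappings it equals $2D\sin\frac{\pi}{4N+6}\sim\frac{\pi D}{2N}$. It is attained by a Halpern-Iteration whose step lengths depend on $N$, while the usual step lengths give $\frac{2D}{N+2}$. The optimal value is the same for mappings into the ball of radius $D$ around the starting point. For nonexpansive mappings into such a ball in infinite dimension, we also show that adaptive deterministic methods achieve an asymptotic constant strictly below $\pi/2$, but none below $1.31$.

**Key words:** Halpern-Iteration, Mann iteration, lower complexity bounds, performance estimation, adaptive methods

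## 1 Introduction

Throughout, $H$ is a real Hilbert space, $x_0\in H$ is a starting point, and $T:H\to H$ is $q$-Lipschitz for some $q>0$. The main case is the nonexpansive one, $q=1$. The Halpern-Iteration [5] with step lengths $\lambda_k$ reads

$$x_{k+1}:=\lambda_kx_0+(1-\lambda_k)T(x_k).\tag{1}$$

For $q=1$ and $\lambda_k=\frac1{k+2}$, Lieder [9] proved that $\|x_N-T(x_N)\|\le\frac{2}{N+1}\|x_0-x_*\|$ for every fixed point $x_*$; see also Kim [6]. Park and Ryu [11] showed that in high dimension no deterministic method has a better guarantee in terms of $\|x_0-x_*\|$.

In classical fixed point theory, however, one starts from a bounded invariant set. We therefore study the assumption

$$\|T(x)-x_0\|\le D\qquad\forall x\in H.\tag{2}$$

After composition with a metric projection, it covers self-maps of a closed convex set of diameter $D$ containing $x_0$, and self-maps of the ball of radius $D$ around $x_0$. A by-product of Lieder's proof is the estimate

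$$\|x_N-T(x_N)\|\le\tfrac2N\|x_N-x_0\|,\tag{3}$$

which involves no fixed point and is thus suited to (2). We ask how far (3), and the rate under (2), can be improved.

Our main result concerns all *methods with fixed coefficients*,

$$x_k:=x_0+\sum_{j=0}^{k-1}h_{kj}\,\bigl(T(x_j)-x_0\bigr),\qquad k=1,\dots,N,\tag{4}$$

where the $h_{kj}$ are arbitrary real numbers that may depend on $N$ and $q$ but not on $T$. This includes Krasnoselski-Mann, Halpern and inertial iterations, and the fixed-step methods of [15, 16]. The Mann iterations are those with $h_{kj}\ge0$ and $\sum_jh_{kj}\le1$.

The closest earlier work treats general normed spaces. For $q=1$, Contreras and Cominetti [2] found the best Halpern step lengths there, with a residual of about $4D/N$, and proved the lower bound $D/(N+1)$ for Mann iterations. Bravo, Cominetti and Lee [1] optimized the Halpern-Iteration for all $q$, and Lee, Woo and Ryu [8] constructed an iteration with a strictly smaller bound.

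In Hilbert space we solve the minimax problem over the whole class (4), for every $N$ and $q$. To our knowledge its value was not known before, even for Mann iterations with $q=1$. The upper bound adapts the weighted sum of [9]. The lower bound follows the performance estimation approach [3, 13], with the multipliers read as conductances of an electrical network. Section 3 then turns to arbitrary deterministic methods. In contrast to the setting of [11], fixed coefficients are not optimal among them under (2).

## 2 Main Result

Fix $N\in\mathbb N_0$ and $q>0$. Define $\sigma=\sigma_N(q)>0$ by

$$\sigma^2:=\min\Bigl\{\sum_{j=0}^N\bigl(u_j-\tfrac1qu_{j+1}\bigr)^2\ \Big|\ \sum_{j=0}^Nu_j^2=1,\ u_{N+1}=0\Bigr\}.\tag{5}$$

The matrix of this positive definite form is tridiagonal with negative off-diagonal entries. By the Perron-Frobenius theorem, $\sigma^2$ is a simple eigenvalue and the only one with a positive eigenvector $(u_0,\dots,u_N)$. For this vector put

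$$d_{-1}:=0,\qquad d_j:=u_j-\tfrac1qu_{j+1}\quad(0\le j\le N),\qquad d_{N+1}:=\tfrac1qd_N .$$

The eigenvalue equation, together with $u_{N+1}=0$, gives

$$d_j-\tfrac1qd_{j-1}=\sigma^2u_j\qquad(0\le j\le N+1).\tag{6}$$

Hence $d_0,\dots,d_{N+1}$ are positive, and we can define

$$\beta_k:=\frac{d_{k-1}}{q\,d_k}\qquad(0\le k\le N+1).\tag{7}$$

Note that $\beta_0=0$ and $\beta_{N+1}=1$. Also $\beta_N=1-\sigma^2$, because $d_N=u_N$.

For $q=1$, problem (5) is a discrete Wirtinger inequality [4]. With $\theta:=\frac{\pi}{2N+3}$, equation (6) is solved by $u_j=\cos((j+\frac12)\theta)$ and $d_j=2\sin\frac\theta2\,\sin((j+1)\theta)$. Therefore

$$\sigma_N(1)=2\sin\frac{\pi}{4N+6},\qquad\beta_k=\frac{\sin(k\theta)}{\sin((k+1)\theta)}.\tag{8}$$

**Theorem 2.1.** *Let $N\in\mathbb N_0$, $q>0$, $D>0$ and $x_0\in H$.*

*(a) For every $q$-Lipschitz mapping $T$, the iteration (1) with $\lambda_k:=1-\beta_{k+1}$ for $0\le k<N$ satisfies*

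$$\|x_N-T(x_N)\|\le\sigma_N(q)\,\|T(x_N)-x_0\|.\tag{9}$$

*In particular, the residual is at most $\sigma_N(q)D$ under (2).*

*(b) Let $\dim H\ge N+1$. For every choice of real coefficients in (4), there are a compact convex set $C\ni x_0$ of diameter at most $D$ and a $q$-Lipschitz mapping $T:H\to C$ such that*

$$\|x_N-T(x_N)\|\ge\sigma_N(q)\,D.\tag{10}$$

Mann iterations never leave $C$. So $\sigma_N(q)D$ is also their exact minimax residual on self-maps of closed convex sets of diameter at most $D$.

**Remark 2.1.** For $q=1$ and $\lambda_k=\frac1{k+2}$, the worst case under (2) is exactly $\frac{2D}{N+2}$. Indeed, with $r:=x_N-T(x_N)$, inequality (12) of [9] can be written as

$$(N+2)\|r\|^2\le2\langle r,x_0-T(x_N)\rangle .$$

The resulting bound is attained by Example 3.1 of [9], restricted to its invariant interval $[-\frac R{N+1},R]$. Theorem 2.1 improves this value asymptotically by the factor $\pi/4$. Since $\sin(t)/t$ decreases on $(0,\pi)$, the optimal step lengths are all smaller than $\frac1{k+2}$.

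In all proofs we translate and scale so that $x_0=0$ and $D=1$.

**Proof of the upper bound by a weighted sum:**

For $0\le k\le N$, insert (6) into $\sigma^2d_k=\sigma^2u_k-\frac1q\sigma^2u_{k+1}$ and multiply by $q^2/d_k$. This gives

$$\frac1{\beta_{k+1}}+q^2\beta_k=1+q^2-q^2\sigma^2 .$$

The right-hand side does not depend on $k$. So the increments $\delta_k:=\beta_k-\beta_{k-1}$ satisfy

$$\delta_{k+1}=q^2\beta_k\beta_{k+1}\,\delta_k\qquad(1\le k\le N).\tag{11}$$

As $\delta_1=\beta_1>0$, all increments are positive. We use the elementary identity

$$\|av-bw\|^2=ab\,\|v-w\|^2+(a-b)\bigl(a\|v\|^2-b\|w\|^2\bigr)\tag{12}$$

for $a,b\in\mathbb R$ and $v,w\in H$, and we define

$$E_k(x,y):=\frac{\|\beta_{k+1}y-x\|^2}{\delta_{k+1}}-\beta_{k+1}\|y\|^2\qquad(0\le k\le N).\tag{13}$$

Let $1\le k\le N$, let $x,y,y'\in H$ be arbitrary, and put $x':=\beta_ky$. By (12) and (11),

$$E_k(x',y')=\frac{\|y'-y\|^2}{q^2\delta_k}-\beta_k\|y\|^2 .$$

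Comparing with the definition of $E_{k-1}(x,y)$, we obtain

$$E_k(x',y')=E_{k-1}(x,y)-\frac{\|x'-x\|^2-q^{-2}\|y'-y\|^2}{\delta_k}\qquad\text{whenever }x'=\beta_ky.\tag{14}$$

The iterates satisfy $x_k=\beta_kT(x_{k-1})$. By (14) and the Lipschitz condition, $E_k(x_k,T(x_k))$ is therefore nonincreasing in $k$. Finally,

$$E_0(0,y)=0\qquad\text{and}\qquad E_N(x,y)=\sigma^{-2}\|x-y\|^2-\|y\|^2,$$

which proves (9). $\square$

**Proof of the lower bound by duality:**

We first run the method on scalars. For $y=(y_0,\dots,y_N)\in[0,1]^{N+1}$ let $\xi_k:=\sum_{j<k}h_{kj}y_j$ for $0\le k\le N$, and put

$$f(y):=(\xi_N-y_N)^2-\sigma^2,\qquad f_{ij}(y):=q^2(\xi_i-\xi_j)^2-(y_i-y_j)^2\quad(0\le i<j\le N).$$

We claim that some convex combination of the vectors $\bigl(f(y),(f_{ij}(y))_{i<j}\bigr)$ is componentwise nonnegative.

Suppose not. The convex hull of these vectors is compact, so it can be strictly separated from the nonnegative orthant. This yields $w\ge0$ and $w_{ij}\ge0$ with $wf+\sum w_{ij}f_{ij}<0$ on the cube. Evaluating at $y=0$ shows $w>0$, so we may take $w=1$. With $\mathcal E(z):=\sum_{i<j}w_{ij}(z_i-z_j)^2$ we then have

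$$(\xi_N-y_N)^2+q^2\mathcal E(\xi)<\mathcal E(y)+\sigma^2\qquad\forall y\in[0,1]^{N+1}.\tag{15}$$

For $0\le k\le N$ define

$$c_k:=\min\{\mathcal E(z)\mid z\in\mathbb R^{N+1},\ z_j=0\text{ for }j<k,\ z_N=1\}.$$

Truncating the entries of $z$ to $[0,1]$ preserves the constraints and does not increase $\mathcal E$. Hence the minimum is attained in the cube. The all-ones vector shows that $c_0=0$.

Insert a minimizer $y\in[0,1]^{N+1}$ for $c_k$ into (15). Since $y_j=0$ for $j<k$, we have $\xi_j=0$ for all $j\le k$. For $k=N$ this gives $1<c_N+\sigma^2$. For $k<N$ it gives $\mathcal E(\xi)\ge c_{k+1}\xi_N^2$, and hence

$$c_k+\sigma^2>\min_{s\in\mathbb R}\bigl\{(s-1)^2+q^2c_{k+1}s^2\bigr\}=\varphi(c_{k+1}),\qquad\varphi(c):=\frac{q^2c}{1+q^2c}.\tag{16}$$

Now compare with $c_k^*:=\frac{d_{k-1}}{q\,u_k}\ge0$. By (6) we have $c_k^*+\sigma^2=d_k/u_k$. Thus $c_N^*+\sigma^2=1$, and for $k<N$

$$\varphi(c_{k+1}^*)=\frac{q\,d_k}{u_{k+1}+q\,d_k}=\frac{d_k}{u_k}=c_k^*+\sigma^2 .$$

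Since $\varphi$ is increasing on $[0,\infty)$, downward induction gives $c_k>c_k^*$ for all $k$. For $k=0$ this reads $0>0$, a contradiction. The claim follows.

Let the convex combination consist of points $y^{(1)},\dots,y^{(m)}$ with weights $p_1,\dots,p_m$. Define vectors in $\mathbb R^m$ by

$$Y_j:=\bigl(\sqrt{p_l}\,y_j^{(l)}\bigr)_{l=1}^m,\qquad X_k:=\sum_{j<k}h_{kj}Y_j .$$

The claim says that

$$\|Y_i-Y_j\|\le q\|X_i-X_j\|\quad\text{for all }i,j,\qquad\|X_N-Y_N\|\ge\sigma .$$

The set $C:=\operatorname{conv}\{0,Y_0,\dots,Y_N\}$ lies in the box $\prod_l[0,\sqrt{p_l}]$, whose diameter is $1$. The span of the $Y_j$ has dimension at most $N+1$, so we may identify it with a subspace of $H$.

By the Kirszbraun-Valentine theorem [7, 12], a Lipschitz mapping from a subset of $H$ into $H$ extends to all of $H$ with the same constant. Extend $X_j\mapsto Y_j$ in this way and compose with the metric projection onto $C$. The result is a $q$-Lipschitz mapping $T:H\to C$ with $T(X_j)=Y_j$. By induction, (4) produces $x_k=X_k$, which proves (10). $\square$

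**Remark 2.2.** Multipliers of convergence proofs are viewed as weighted graphs in [16]. If the $w_{ij}$ are taken as conductances, then $c_k$ is the effective conductance between node $N$ and the nodes $0,\dots,k-1$. The coefficients $h_{kj}$ drop out of (16), which is why all methods can be treated at once.

## 3 Tightness and adaptive methods

In this section $H$ is infinite-dimensional, and still $x_0=0$. A *deterministic method with $N$ evaluations* chooses points $z_0,\dots,z_N$, where $z_k$ is an arbitrary function of $T(z_0),\dots,T(z_{k-1})$, and returns $z_N$. We first show that no such method improves the constant in (9).

**Example 3.1.** For $\varepsilon>0$ and orthonormal vectors $e_0,\dots,e_N$, consider the $q$-Lipschitz mapping

$$T(x):=\varepsilon e_0+q\sum_{j=0}^{N-1}\langle x,e_j\rangle e_{j+1}.\tag{17}$$

Given a method, we select the $e_k$ by the resisting oracle technique of [10]. Once $z_k$ is known, let $e_k$ be a unit vector orthogonal to $z_0,\dots,z_k$ and $e_0,\dots,e_{k-1}$. Then $T(z_k)$ depends only on $e_0,\dots,e_k$, so all answers are consistent with the final mapping.

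Write $v:=T(z_N)=\sum_{j=0}^Nv_je_j$ and put $v_{N+1}:=0$. Then $v_0=\varepsilon$, and $\langle z_N,e_j\rangle=v_{j+1}/q$ for $0\le j\le N$. Let $z^\perp$ be the component of $z_N$ orthogonal to all $e_j$. By (5),

$$\|z_N-T(z_N)\|^2=\|z^\perp\|^2+\sum_{j=0}^N\bigl(v_j-\tfrac1qv_{j+1}\bigr)^2\ \ge\ \sigma_N(q)^2\,\|T(z_N)\|^2>0.\tag{18}$$

Hence the constant in (9) is optimal among all deterministic methods. $\square$

The example also settles the question about (3).

**Corollary 3.1.** *Let $N\ge1$. The smallest $c$ for which some deterministic method with $N$ evaluations guarantees $\|z_N-T(z_N)\|\le c\,\|z_N-x_0\|$ for all nonexpansive $T$ is $c=2\sin\frac{\pi}{4N+2}$.*

*Proof.* This number is $\sigma_{N-1}(1)\le1$. To attain it, apply Theorem 2.1(a) with $N-1$ in place of $N$ and return $z_N:=T(x_{N-1})$. By nonexpansiveness, the residual of $z_N$ is at most that of $x_{N-1}$.

Conversely, drop the term $j=0$ in (18) and apply (5) to $v_1,\dots,v_N$. This gives $\|z_N-T(z_N)\|\ge\sigma_{N-1}(1)\|z_N\|$, and the left-hand side is positive. $\square$

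The step lengths of Theorem 2.1 are the only ones for which (1) satisfies (9). Indeed, on Example 3.1 the iteration (1) gives $v_{j+1}=q(1-\lambda_{N-1-j})v_j$ for $j<N$. Together, (9) and (18) force $v$ to be the positive eigenvector of (5) with $v_0=\varepsilon$, and this determines every $\lambda_k$.

One might now expect the bound $\sigma_N(1)D$ under (2) to be optimal among all deterministic methods as well. This is false. Let $B$ be the closed unit ball and define

$$\rho_N:=\inf_{\text{methods}}\ \sup\bigl\{\|z_N-T(z_N)\|\ \big|\ T:H\to B\text{ nonexpansive}\bigr\},$$

where the infimum runs over all deterministic methods with $N$ evaluations.

**Theorem 3.1.** *In an infinite-dimensional Hilbert space,*

$$1.313\ldots=\sqrt{\sqrt{\pi^2+4}-2}\ \le\ \liminf_{N\to\infty}N\rho_N\ \le\ \limsup_{N\to\infty}N\rho_N\ <\ \frac\pi2 .\tag{19}$$

*Proof.* The strict upper bound is proved in Section 5. For the lower bound, take $q=1$ and repeat the construction of Example 3.1 with $P_B\circ T$ in place of $T$, where $P_B$ is the projection onto $B$. Again let $v:=T(z_N)$, and put $a:=\|v\|$ and $z:=z_N-z^\perp$. Then

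$$\|z\|^2=a^2-\varepsilon^2,\qquad\|z-v\|^2=\sum_{j=0}^N(v_j-v_{j+1})^2\ge\sigma^2a^2 ,$$

and the residual is at least $\|z-P_B(v)\|$.

If $a\le1$, then $P_B(v)=v$. The differences $v_j-v_{j+1}$ sum to $\varepsilon$, so the squared residual is at least $\varepsilon^2/(N+1)$.

If $a>1$, then (12) gives

$$\bigl\|z-\tfrac1av\bigr\|^2=\tfrac1a\|z-v\|^2+\bigl(1-\tfrac1a\bigr)(a^2-\varepsilon^2-a)\ \ge\ \sigma^2+(a-1)^2-\varepsilon^2(a-1)\ \ge\ \sigma^2-\tfrac14\varepsilon^4 .$$

Choose $\varepsilon^2:=\kappa/N$ with $\kappa:=\sqrt{\pi^2+4}-2$. Since $N\sigma\to\frac\pi2$ and $\kappa=\frac14(\pi^2-\kappa^2)$, both lower bounds equal $(\kappa+o(1))/N^2$. $\square$

## 4 Conclusions

For nonexpansive mappings, the constant $2$ in Lieder's estimate (3) can be lowered asymptotically to $\pi/2$, and in infinite dimension no deterministic method lowers it further. Under the range condition (2), a Halpern-Iteration is exactly optimal among all methods with fixed coefficients, for every Lipschitz constant and in every dimension larger than $N$. Its step lengths require $N$ to be chosen in advance.

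For adaptive methods on the ball we have not found the optimal constant. Theorem 3.1 only places it in $[1.313,\pi/2)$, and the compactness argument below gives no explicit size for the gap to $\pi/2$.

## 5 Appendix, an adaptive method

We prove the last inequality in (19). Let $T:H\to B$ be nonexpansive. The method uses fixed coefficients for most of its run and then makes a single decision based on the data.

**Mixtures.** A *mixture* is a finitely supported probability measure $\mu$ on $H$, and $[z]$ denotes the point mass at $z$. Put $x(\mu):=\int z\,d\mu$, $y(\mu):=\int T(z)\,d\mu$ and

$$\Delta(\mu):=\tfrac12\iint\bigl(\|z-z'\|^2-\|T(z)-T(z')\|^2\bigr)\,d\mu(z)\,d\mu(z').$$

This is the variance of $z$ minus the variance of $T(z)$. Since the integrand is nonnegative,

$$0\le\Delta(\mu')\le K^2\Delta(\mu)\qquad\text{whenever }\mu'\le K\mu.\tag{20}$$

We abbreviate $E_k(\mu):=E_k(x(\mu),y(\mu))$. The next lemma runs a Halpern recursion on mixtures. Its bound compares all points with the last one, as does the proof for the dual Halpern method of [14].

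**Lemma 5.1.** *Let $a<M$ be integers. Suppose that numbers $\beta_k$, $\delta_k>0$ and functions $E_k$ satisfy (14) with $q=1$ for $a<k\le M$. Put $\tau_k:=\delta_{k+1}+\dots+\delta_M$ and $\alpha_k:=\delta_k/\tau_{k-1}$. Starting from a mixture $\mu_a$, define for $a<k\le M$*

$$z_k:=x(\mu_{k-1})+\frac{\beta_k\,y(\mu_{k-1})-x(\mu_{k-1})}{\alpha_k},\qquad\mu_k:=(1-\alpha_k)\mu_{k-1}+\alpha_k[z_k].$$

*Then $x(\mu_k)=\beta_ky(\mu_{k-1})$. The number $V:=E_k(\mu_k)+\Delta(\mu_k)/\tau_k$ is the same for all $a\le k<M$, and $E_M(z_M,T(z_M))\le V$.*

*Proof.* The first assertion is immediate. Put $A_k:=\|z_k-x(\mu_{k-1})\|^2-\|T(z_k)-y(\mu_{k-1})\|^2$. By (14) and the formula for the variance of a mixture,

$$E_k(\mu_k)=E_{k-1}(\mu_{k-1})-\frac{\alpha_kA_k}{\tau_{k-1}},\qquad\Delta(\mu_k)=(1-\alpha_k)\bigl(\Delta(\mu_{k-1})+\alpha_kA_k\bigr).$$

As $1-\alpha_k=\tau_k/\tau_{k-1}$, the invariance of $V$ follows. For $k=M$ we have $\alpha_M=1$ and $\mu_M=[z_M]$. Moreover,

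$$A_M+\Delta(\mu_{M-1})=\int\bigl(\|z_M-z\|^2-\|T(z_M)-T(z)\|^2\bigr)\,d\mu_{M-1}(z)\ge0 ,$$

which gives the last assertion. $\square$

**The method.** Let $\theta$, $\sigma$, $\beta_k$ and $E_k$ be as in (8) and (13). Fix $\eta\in(0,\frac\pi4]$ and put

$$t:=\tfrac\pi2-\eta,\qquad b:=\lfloor t/\theta\rfloor,\qquad M:=\lfloor(t+\tfrac\eta2)/\theta\rfloor .$$

For large $N$ we have $0<b<M<N$. Start the recursion of Lemma 5.1 with $a=0$, $z_0=0$ and $\mu_0=[0]$, and stop after evaluating $T(z_b)$. Here $V=0$, so

$$E_b(\mu_b)=-\frac{\Delta(\mu_b)}{\beta_M-\beta_b}.\tag{21}$$

Now let $\mu$ be any mixture on $\{z_0,\dots,z_b\}$, and put $g(\mu):=(x(\mu)-y(\mu))/\sigma$. We can finish by applying Lemma 5.1 from index $b$ to index $N$, starting at $\mu$, in two ways. With the data (8) and (13), and using $\|T(z_N)\|\le1$, we get

$$\sigma^{-2}\|z_N-T(z_N)\|^2\le1+E_b(\mu)+\frac{\Delta(\mu)}{\beta_N-\beta_b}.\tag{22}$$

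Relation (14) also holds if every $\beta_k$ and $\delta_k$ is replaced by $1$ and every $E_k(x,y)$ by $\|x-y\|^2$. With these data we get

$$\sigma^{-2}\|z_N-T(z_N)\|^2\le\|g(\mu)\|^2+\frac{\Delta(\mu)}{\sigma^2(N-b)}.\tag{23}$$

Either way, $N$ evaluations are used in total. Both right-hand sides are continuous in the weights of $\mu$ and are known once $T(z_b)$ has been evaluated. The method chooses the mixture and the continuation with the smallest right-hand side, which we call $W_N(T)$. Taking $\mu=\mu_b$ in (22) shows

$$W_N(T)\le1-\Delta(\mu_b)\Bigl(\frac1{\beta_M-\beta_b}-\frac1{\beta_N-\beta_b}\Bigr)\le1.\tag{24}$$

Since $N\sigma\to\frac\pi2$, it suffices to find $\eta$ with $\limsup_N\sup_TW_N(T)<1$.

**Two test mixtures.** Put $m_k:=\sin((k+1)\theta)$. Then $\beta_k=m_{k-1}/m_k$ and $\delta_{k+1}=\sin^2\theta/(m_km_{k+1})$. As $N\to\infty$ with $\eta$ fixed, we have $\sigma/\theta\to1$, $\sigma(N-b)\to\eta$ and

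$$\frac{1-\beta_{b+1}}\sigma\to\tan\eta,\qquad\frac{\beta_N-\beta_b}\sigma\to\tan\eta,\qquad\frac{\beta_M-\beta_b}\sigma\to\tan\eta-\tan\frac\eta2,\qquad\frac{\sigma^2}{\delta_{b+1}}\to\cos^2\eta.\tag{25}$$

Regard $E_b(\mu)$ as a quadratic form in $(y,g)=(y(\mu),g(\mu))$. By (25), its coefficients converge to those of

$$Q(y,g):=\|g\cos\eta+y\sin\eta\|^2-\|y\|^2 .$$

Define mixtures $\mu'$ and $\mu''$, with normalizing constants $S'$ and $S''$, by

$$S'\mu':=\sigma\sum_{k=0}^bm_k\mu_k,\qquad S''\mu'':=\sigma^2\sum_{k=0}^bk\,m_k\mu_k .$$

Riemann sums give $S'\to1-\cos t$ and $S''\to\sin t-t\cos t$, and both limits are positive.

By Lemma 5.1, $\sigma m_kg(\mu_k)=m_{k-1}y(\mu_{k-1})-m_ky(\mu_k)$, where the first term is absent for $k=0$. Summation, and summation by parts, yield

$$S'g(\mu')=-m_b\,y(\mu_b),\qquad S''g(\mu'')=S'y(\mu')-\sigma(b+1)m_b\,y(\mu_b).\tag{26}$$

The recursion for $\mu_k$ also gives $\mu_b\ge\frac{\beta_M-\beta_b}{\beta_M-\beta_k}\mu_k$ for $k\le b$. Since $m_k(\beta_M-\beta_k)\le m_k-m_{k-1}$, we obtain

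$$S'\mu'\le\frac{\sigma\, m_b}{\beta_M-\beta_b}\,\mu_b,\qquad S''\mu''\le\sigma b\,S'\mu' .$$

So there is $K\ge2$, depending only on $\eta$, such that $\mu'\le K\mu_b$ and $\mu''\le K\mu_b$ for large $N$. For $-\frac1K\le\gamma\le1$, it follows that $\mu^\gamma:=(1-\gamma)\mu_b+\gamma\mu'$ is a mixture with $\mu^\gamma\le K\mu_b$.

**Passing to the limit.** Suppose that $\limsup_N\sup_TW_N(T)=1$ for a given $\eta$. Then $W_N(T_N)\to1$ along some sequence $N\to\infty$, for suitable mappings $T_N$.

By (24) and (25), $\Delta(\mu_b)=o(\sigma)$. Hence $E_b(\mu_b)\to0$ by (21). By (20), the terms containing $\Delta$ in (22) and (23) tend to zero for $\mu=\mu^\gamma$ and for $\mu=\mu''$.

The vectors $y(\mu_b)$ and $y(\mu')$ lie in $B$. The vector $g(\mu_b)$ is bounded by (25) and $E_b(\mu_b)\le0$, and $g(\mu')$ and $g(\mu'')$ are bounded by (26). Along a subsequence, the Gram matrices of these five vectors converge to the Gram matrix of vectors $y,y',g,g',g''\in\mathbb R^5$.

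In the limit, $Q(y,g)=0$. Moreover, (22) shows that $Q\bigl((1-\gamma)(y,g)+\gamma(y',g')\bigr)\ge0$ for $|\gamma|\le\frac1K$, so the derivative of this expression at $\gamma=0$ vanishes. Together with (26), and with (23) for $\mu^{1/2}$ and $\mu''$, we arrive at

$$\begin{gathered}\|y\|\le1,\qquad\|y'\|\le1,\qquad\|g\cos\eta+y\sin\eta\|=\|y\|,\\ \langle g\cos\eta+y\sin\eta,\ g'\cos\eta+y'\sin\eta\rangle=\langle y,y'\rangle,\\ (1-\cos t)\,g'=-y\sin t,\qquad(\sin t-t\cos t)\,g''=(1-\cos t)\,y'-t\,y\sin t,\\ \|g+g'\|\ge2,\qquad\|g''\|\ge1.\end{gathered}\tag{27}$$

Assume that this happens for every $\eta\in(0,\frac\pi4]$. The solutions of (27) are bounded uniformly in $\eta$, so the system also has a solution for $\eta=0$ and $t=\frac\pi2$.

In that case $\|g\|=\|y\|\le1$ and $g'=-y$, so $\|g+g'\|\ge2$ forces $g=g'=-y$ and $\|y\|=1$. Next, $\langle y,y'\rangle=\langle g,g'\rangle=1$ forces $y'=y$. But then

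$$\|g''\|=\bigl\|y'-\tfrac\pi2y\bigr\|=\tfrac\pi2-1<1,$$

which contradicts (27). Hence $\limsup_N\sup_TW_N(T)<1$ for some $\eta$, and Theorem 3.1 is proved. $\square$
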